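# Momentum Guidance Gives a Quadratic Speedup in Low-Rank Stochastic Zeroth-Order Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Several zeroth-order (ZO) fine-tuning methods steer their perturbations with the optimizer's own momentum, yet their worst-case guarantees are no better than those of well-tuned isotropic sampling. We prove that such guidance can change the exponent of the query complexity. We consider two-point queries on fresh minibatches, a smooth nonconvex objective with $r$ unknown relevant directions, and gradient noise spread over many directions. For $r$ at least polylogarithmic, **every optimizer whose perturbation directions ignore past answers needs $\Omega(r\epsilon^{-4})$ queries** to find an $\epsilon$-stationary point. In contrast, **a method guided by $r$ momentum vectors needs only $\mathrm{poly}(r,\log\frac1\epsilon)\,\epsilon^{-2}$ queries**. Both exponents are optimal, and neither bound depends on the number of parameters. We also determine how the gain depends on the spread of the noise. Finally, plain ZO-SGD with perturbations that mix Gaussian noise and stored momenta already attains $\epsilon^{-3}$, even under a full-rank curvature bound of small effective dimension.

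## 1 Introduction

ZO methods fine-tune large models with forward passes alone (Malladi et al., 2023). A step compares the minibatch loss at two points and learns one noisy number. The choice of the direction joining those points is therefore a central design decision.

MAPS (Anonymous, 2027) chooses this direction by mixing a Gaussian vector with the rescaled momentum of the base optimizer. It improves accuracy in experiments. Its convergence bound, however, increases with the guidance strength and is smallest when guidance is switched off.

There is reason to doubt that any theorem could do much better. Momentum is computed from answers the optimizer already holds, so it supplies no outside information. A good enough update rule might extract the same benefit from isotropic queries. The question left by MAPS is thus: *can a sampler guided only by the optimizer's own state beat every optimizer with an unguided sampler?*

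We show that it can. The loss of a large model is often modeled as having few important directions. If minibatch noise occupies many more, momentum becomes aligned with the important directions while remaining almost random with respect to the noise. A query along it then has a higher signal-to-noise ratio. Such queries can in turn be used to improve the momentum.

Our contributions are the following:

- We prove that the optimal complexity of oblivious sampling is $\Theta(r\epsilon^{-4})$. The lower bound allows arbitrary update rules, memory, base points, and correlations among directions.
- We give a momentum-guided method with complexity $\mathrm{poly}(r,\log\frac1\epsilon)(\epsilon^{-2}+\epsilon^{-4}/D)$, where $D$ measures the spread of the noise. A lower bound for all samplers matches it up to the polynomial factor.
- We show that a MAPS-type sampler with the ordinary ZO-SGD update has leading term $r^{3/2}\epsilon^{-3}$ when $D$ is large. This result needs only a small effective dimension.

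## 2 Related work

**Zeroth-Order Optimization.** ZO-SGD uses $O(d\epsilon^{-4})$ queries (Ghadimi & Lan, 2013), and Xia & Yuan (2026) prove a lower bound of this order for general objectives. Low-rank curvature replaces $d$ by an effective rank (Malladi et al., 2023; Yue et al., 2023). Variance reduction reaches $\epsilon^{-3}$ by using one minibatch in several finite differences (Fang et al., 2018). Our methods use each minibatch in only one.

**Guided Perturbation Sampling.** Guided ES (Maheswaranathan et al., 2019) and CV-ZOD (Ryabchenko et al., 2026) use external hints. ASEBO (Choromanski et al., 2019), ZO-AdaMU (Jiang et al., 2024), ConMeZO (Behric et al., 2026) and MAPS use their own history. ConMeZO matches the isotropic worst-case rate and improves on it conditionally on good alignment. Cheng et al. (2021) show that a historical prior recovers the tuned isotropic rate from a conservative step size. The closest unconditional separation we know is that of Acharya et al. (2021), who obtain a dimension-dependent gain from adaptive coordinate sampling on a block-sparse convex problem. Our separation is in the exponent of $\epsilon$.

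**Tools.** Our lower bound follows the hidden-chain strategy of Carmon et al. (2020). Low-dimensional chains are known for exact derivative oracles (Wu et al., 2026; Zhou et al., 2026). We build a recursive chain whose current secret enters linearly, then use a Gaussian posterior volume bound of the kind in Zhang et al. (2026).

Our upper bounds borrow four ideas:

- learning a shared subspace to make later estimation cheaper (Yang et al., 2021);
- handling hidden directions implicitly, at a dimension-free cost (De et al., 2019);
- widening a Gaussian while keeping an acceptance probability high (Kjellström & Taxén, 1981);
- measuring rank-one subspace updates by a determinant (Zhang & Balzano, 2016).

## 3 Preliminaries

Let $f(x)=\mathbb E_\xi F(x;\xi)$ on $\mathbb R^d$. A **query** chooses a base point $x$, a direction $S$ and a radius $\mu>0$. It returns

$$c(x,S)=\frac{F(x+\mu S;\xi)-F(x-\mu S;\xi)}{2\mu}\tag{1}$$

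for a fresh $\xi$. As in the generic MAPS template, this difference is all that the optimizer observes. The goal is to output $\hat x$ with $\|\nabla f(\hat x)\|\le\epsilon$ with probability at least $2/3$.

An algorithm has an **oblivious sampler** if its directions $S_1,S_2,\dots$ depend only on its random seed. Its base points, radii and output may depend on all past answers. This covers MeZO, ZO-Adam, LOZO-M, random masks and reused random subspaces. A **guided sampler** may also use past answers to choose directions.

Let $L$ be the smoothness constant, $\Delta$ the initial gap and $\sigma^2$ the total noise variance. The objective depends on $r$ hidden coordinates $W^\top x$, and the noise has variance at most $\sigma^2/D$ in any unit direction. Section 4.3 states this formally. We write

$$K=L\Delta/\epsilon^2,\qquad B=\sigma^2/\epsilon^2 .$$

Throughout, $K,B\ge1$, and $1\le r\le D\le d$ are integers. Algorithms know these scalars. The letters $c,C$ denote positive universal constants.

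## 4 Methodology

This section describes the two methods informally and then states the guarantees. Appendix A specifies the methods in full.

### 4.1 Sampling from stored momenta

Average $n\ge B$ isotropic gradient estimates at a point with gradient norm about $\epsilon$, and rescale the average to the norm of a Gaussian vector. In high dimension, its squared component along the gradient is about $n/B$, compared with $1$ for a Gaussian vector. The noise variance along it stays near $\sigma^2$ as long as $n/B\lesssim D$.

Algorithm 1 stores $O(r)$ such averages $m_i$. It runs ZO-SGD with

$$S=R+\sqrt\alpha\sum_i w_im_i,\qquad R\sim\mathcal N(0,I_d),\quad w_i\sim\mathcal N(0,1),\tag{2}$$

where $\alpha$ is the guidance strength and all draws are independent. This is the MAPS mixture with a random combination of momenta in place of a single one. The iterates can stall only at a gradient nearly orthogonal to the stored momenta. With $r$ relevant directions, this happens $O(r)$ times.

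### 4.2 Using momentum to improve momentum

Algorithm 1 still builds its momenta from noisy isotropic queries. Algorithm 2 removes this bottleneck. It keeps a momentum matrix $M\in\mathbb R^{d\times r}$. For a fresh Gaussian vector $R$, there is an unknown $a\in\mathbb R^r$ with $W^\top R=W^\top Ma$. Given an estimate $\hat a$, the algorithm sets

$$M\leftarrow(M+R\hat a^\top)(I+\hat a\hat a^\top)^{-1/2}.\tag{3}$$

If $\hat a$ is an orthogonal projection of $a$, this multiplies $|\det W^\top M|$ by $\sqrt{1+\|\hat a\|^2}$.

The main step is to find such a projection **without querying along $R$**. We put $R$ into the base point and query along $M$. The objective is constant along $R-Ma$, and we detect this by stretching a Gaussian cloud of base points in every direction that leaves a suitable test unchanged. A random schedule chooses the accuracy spent on each $R$.

### 4.3 Theoretical analysis

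**Assumption 4.1.** *The function $f$ is $L$-smooth and $f(0)-\inf f\le\Delta$. Each $F(\cdot;\xi)$ is continuously differentiable, and $\mathbb E\nabla F(x;\xi)=\nabla f(x)$. There is an unknown matrix $\Sigma$ such that, for all $x$,*

$$\operatorname{Cov}\nabla F(x;\xi)\preceq\Sigma,\qquad \operatorname{tr}\Sigma\le\sigma^2,\qquad\|\Sigma\|\le\sigma^2/D .$$

**Assumption 4.2.** *We have $f(x)=\varphi(W^\top x)$ for an unknown function $\varphi$ and an unknown $W\in\mathbb R^{d\times r}$ with orthonormal columns.*

Isotropic noise has $D=d$. Let $T_{\rm obl}$ and $T_{\rm gd}$ be the smallest query budgets that suffice on all such instances with oblivious and guided samplers, respectively.

**Theorem 4.3 (Complexity with and without guidance).**

*(a) Algorithm 2 attains*

$$T_{\rm gd}\le C\,\big(2r\log(2rKB)\big)^{C}\Big(K+B+\frac{KB}{D}\Big).$$

*(b) If $K\ge C$ and $r\ge C\log^2(2rKB)$, then*

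$$c\,rKB\le T_{\rm obl}\le C\,rKB,\qquad T_{\rm gd}\ge c\Big(K+B+\frac{r^2KB}{D}\Big).$$

*The lower bounds hold with additive Gaussian gradient noise, so each sample loss is also $L$-smooth.*

**Corollary 4.4 (Quadratic speedup).** *Fix $L,\Delta,\sigma$. Let $\epsilon\to0$ with $r=\lceil\log^3(1/\epsilon)\rceil$ and $D\ge\epsilon^{-2}$. Then $T_{\rm obl}=\widetilde\Theta(\epsilon^{-4})$ and $T_{\rm gd}=\widetilde\Theta(\epsilon^{-2})$.*

The simpler method does not need exact low rank.

**Theorem 4.5 (A MAPS-type sampler).** *Suppose Assumption 4.1 holds and, for some unknown $0\preceq H\preceq LI$ and all $x,y$,*

$$|f(y)-f(x)-\langle\nabla f(x),y-x\rangle|\le\tfrac12(y-x)^\top H(y-x),\qquad \operatorname{tr}\Big[H\big(H+\tfrac{\epsilon^2}{\Delta}I\big)^{-1}\Big]\le r.\tag{4}$$

*Then Algorithm 1 succeeds with*

$$O\big(r^{3/2}\sqrt K\,B+r^2KB/D+r^3B+rK\big)$$

*queries.*

Assumption 4.2 implies (4) with $H=LWW^\top$. The upper bounds are proved in Appendix B and the lower bounds in Appendix C.

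## 5 Comparison and scope

**Size of the Gain.** In the regime of Corollary 4.4, the bounds are as follows, up to logarithms.

| Sampler | Upper bound | Lower bound |
|---|---|---|
| Oblivious, any optimizer | $\epsilon^{-4}$ | $\epsilon^{-4}$ |
| Stored momenta, ZO-SGD | $\epsilon^{-3}$ | $\epsilon^{-2}$ |
| Guided, any optimizer | $\epsilon^{-2}$ | $\epsilon^{-2}$ |

Theorem 4.3(b) gives $T_{\rm obl}\le CrT_{\rm gd}^2$. Hence, apart from the factor $r$, no more than a quadratic gain is possible.

**Both Structural Conditions Are Needed.** At $D=r$, Theorem 4.3(b) gives $T_{\rm gd}=\Theta(T_{\rm obl})$. Low rank without diffuse noise therefore gives no worst-case gain. Neither does diffuse noise without low rank, which is the case $r=D=d$. In particular, smoothness and bounded variance alone cannot yield a better worst-case order for a guided method.

**Limitations.** Algorithm 2 settles a query complexity question and is not a practical optimizer. Its polynomial factor has high degree, and it uses exact low rank, exact arithmetic and very distant base points. Both methods store $O(r)$ vectors, and we prove no speedup for MAPS with a single exponential average. The lower bounds concern oracle (1), so they do not cover minibatch reuse or access to raw loss values. We report no experiments, and whether $D\gg r$ in a given fine-tuning task is an empirical question.

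## 6 Conclusion

For low-rank objectives with diffuse noise, an oblivious sampler pays the product of the optimization cost $K$ and the statistical cost $B$. A sampler guided by its own momentum pays their sum, up to factors polynomial in the rank and logarithms. No change to the update rule alone can reproduce this gain.

## A Algorithmic Details

Replace $F(x;\xi)$ by $(L/\epsilon^2)F(\epsilon x/L;\xi)$. From now on, $L=\epsilon=1$, $\Delta=K$ and $\sigma^2=B$.

The mean of (1) is the average of $\langle\nabla f(x+tS),S\rangle$ over $t\in[-\mu,\mu]$. By Jensen's inequality, its variance is at most $S^\top\Sigma S$. If $S^\top\Sigma S\le v$, a median of means estimates this average to accuracy $\tau$, with failure probability $\delta$, using

$$O\big((1+v/\tau^2)\log(1/\delta)\big)\tag{5}$$

queries. We call this a **measurement**. With $\mu$ small, it also measures a directional derivative at a point.

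**Algorithm 1 (ZO-SGD with stored momenta).** The constants $C_1,C_2,C_3,c_1$ are chosen in Appendix B.1. Set

$$\alpha=\max\{1,\min\{\sqrt{K/r},D/r,B\}\},\qquad J=C_1r,\qquad N'=\lceil C_2(\alpha r+r^2)B\rceil,$$

$$h=C_3\alpha r,\qquad v=C_3B,\qquad\eta=\frac{c_1}{rB},\qquad N=\Big\lceil \frac{K}{3\eta^2vhJ}\Big\rceil.$$

Choose $\mu$ with $\mu^2h\le\eta v$ and $\mu^2r^2N'\le1$. Start at $x=0$. For $j=1,\dots,J$:

1. Take $N$ steps $x\leftarrow x-\eta\,c(x,S)S$, drawing $S$ from (2) with $m_1,\dots,m_{j-1}$.
2. Pick $y_j$ uniformly among these $N$ base points, and write $g_j=\nabla f(y_j)$. Compute an estimate $n_j$ with $|n_j-\|g_j\||\le(1+\|g_j\|)/10$. If $n_j\le1/2$, return $y_j$.
3. Store $m_j=(N'n_j)^{-1}\sum_{k=1}^{N'}c(y_j,R_k)R_k$, with fresh standard Gaussian $R_k$.

If no phase returns a point, return $x$.

**Algorithm 2 (Self-guided momentum).** For a large constant $C_0$, set

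$$\Lambda=C_0r\log(2rKB),\quad G=\min\{B,D\},\quad N=\lceil G\Lambda^6\rceil,\quad\Gamma=10\sqrt{r(N+r)}.$$

Let $\tau_j=2^{-j}\sqrt G$ and $s_j=1/(\Lambda\tau_j)$. Let $J$ be the first index with $\tau_J\le\Lambda^{-2}$. Write $\gamma=M^\top\nabla f(x)$, and let $\Pi_V$ be the projector onto $V$. The routine SEPARATE is given in Lemma B.2.

Start with $x=0$ and a standard Gaussian $M\in\mathbb R^{d\times r}$. For $t=1,\dots,N$:

1. **Descend.** Measure $\gamma$ to Euclidean accuracy $\tau_0$, obtaining $\hat\gamma$. If $\|\hat\gamma\|>2\tau_0$, set $x\leftarrow x-\tau_0\Gamma^{-2}M\hat\gamma/\|\hat\gamma\|$ and repeat this step.
2. **Draw.** Set $x_t=x$ and $V=\{0\}\subset\mathbb R^r$. Draw $R_t\sim\mathcal N(0,I_d)$. Independently draw $j^*\in\{0,\dots,J\}$ with $\Pr(j^*\ge j)=4^{-j}$.
3. **Learn.** For $j=0,\dots,j^*$:
   - Measure $\gamma$ to accuracy $\tau_j$, obtaining $\hat\gamma$.
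   - While $\|\Pi_{V^\perp}\hat\gamma\|>2\tau_j$, let $p$ be this vector normalized. Obtain $(b',b'')\in\mathbb R^r\times\mathbb R$ from SEPARATE$(p,\tau_j)$, and add $b'$ to the span $V$.
   - Let $\hat a\in V$ solve $\langle b',\hat a\rangle=b''$, in the least-squares sense, over all pairs obtained in this iteration. If $\|\hat a\|\ge s_j$, apply (3) and move to the next $t$.
4. **Repair.** If $j^*=J$, measure $\langle\nabla f(x),R_t\rangle$ to accuracy $1/4$. If the result has magnitude at least $3/4$, apply (3) with a uniformly random unit vector $\hat a$.

Return $x_t$ for a uniformly random $t$. Allow at most $2K\Gamma^2/G$ descent steps in total, and at most $r$ calls to SEPARATE per iteration. These caps do not bind on the good event of the analysis.

## B Convergence Analysis

### B.1 Stored momenta

Let $\Omega=H(H+I/K)^{-1}$. By (4), $\operatorname{tr}\Omega\le r$ and $\operatorname{tr}H\le2r$.

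For nonnegative quadratic forms $q_i$ of a centered Gaussian vector, the Hölder and Minkowski inequalities give

$$\mathbb Eq_1q_2\le3\,\mathbb Eq_1\,\mathbb Eq_2,\qquad \mathbb Eq_1q_2q_3\le15\,\mathbb Eq_1\,\mathbb Eq_2\,\mathbb Eq_3.$$

**Lemma B.1.** *Let $S\sim\mathcal N(0,Q)$ with $\operatorname{tr}HQ\le h$ and $\operatorname{tr}\Sigma Q\le v$. If $\eta h\le1/12$ and $\mu^2h\le\eta v$, then, with $g=\nabla f(x)$,*

$$\mathbb Ef(x-\eta\,c(x,S)S)\le f(x)-\tfrac\eta2\,g^\top Qg+3\eta^2vh.$$

*Proof.* By (4), $\mathbb E[c\mid S]=\langle g,S\rangle+b$ with $|b|\le\mu S^\top HS/2$. Hence

$$\mathbb E[c\langle g,S\rangle]\ge\tfrac34g^\top Qg-\mathbb Eb^2\ge\tfrac34g^\top Qg-\tfrac34\mu^2h^2,$$

$$\mathbb E[c^2S^\top HS]\le6h\,g^\top Qg+\tfrac{15}2\mu^2h^3+3vh.$$

Insert these in the upper bound of (4) and use the two conditions. □

Take $Q=I$, $h=2r$, $v=B$ and $\eta=1/(120rB)$. After $\lceil2400rKB\rceil$ steps, a random iterate has $\mathbb E\|\nabla f\|^2\le1/5$. This recovers the standard bound $T_{\rm obl}\le CrKB$.

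**Proof of Theorem 4.5.** Put $C_4=5401$ and $C_1=3C_4^2$. We then choose $C_2$ large, $C_3$ large and $c_1$ small, in that order.

*Norm tests.* Measure the derivatives along $O(\log J)$ Gaussian directions to accuracy $1/10$, and let $n_j$ be their root mean square. By Gaussian concentration and (5), this costs $O(B\log^3J)$ queries per phase, and all tests are correct with probability at least $0.99$.

A correct test returns only points with $\|g_j\|\le2/3$. If it does not return, then $\|g_j\|\ge1/3$ and $n_j/\|g_j\|\in[0.6,1.4]$. For the analysis, halt the run at the first incorrect test.

*Momenta.* Write $m_j=g_j/n_j+e_j$. The bias of $c(y_j,R)R$ has squared norm at most $\mathbb Eb^2\le3\mu^2r^2\le3/N'$. Together with the moment bounds above, this gives, for each fixed $A\succeq0$ and conditionally on the past,

$$\mathbb E\,e_j^\top Ae_j\le CB\operatorname{tr}A/N'.\tag{6}$$

Phase $j$ samples with covariance $Q_j=I+\alpha\sum_{i<j}m_im_i^\top$. Since $\alpha r\le D$ and $\alpha rB\le N'$,

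$$\mathbb E\max_j\operatorname{tr}\Sigma Q_j\le B+C\alpha J\Big(\frac BD+\frac{B^2}{N'}\Big)=O(B),$$

$$\mathbb E\max_j\operatorname{tr}HQ_j\le2r+C\alpha J\Big(1+\frac{Br}{N'}\Big)=O(\alpha r).$$

For large $C_3$, these traces stay below $v$ and $h$ with probability at least $0.98$. Halt the run also before any phase that violates these bounds.

*Descent.* Since $\alpha\le B$, a small $c_1$ ensures $\eta h\le1/12$ and $K\le3\eta^2vhNJ\le2K$. Summing Lemma B.1 over the executed phases gives

$$\mathbb E\sum_jg_j^\top Q_jg_j\le\frac{6K}{\eta N}\le18c_1C_3^2\,\alpha J.\tag{7}$$

Moreover, $f(x_t)-\inf f+3\eta^2vh(NJ-t)$ is a nonnegative supermartingale until halting. So, with probability at least $0.99$, all iterates satisfy $f-\inf f\le300K$.

*Gradients must overlap.* Suppose that all these events hold and no phase returns a point. Let $u_j=g_j/\|g_j\|$. Minimizing the upper bound in (4) shows that $g_j\in\operatorname{range}H$ and $g_j^\top H^+g_j\le600K$. Therefore

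$$u_j^\top\Omega^+u_j=1+u_j^\top H^+u_j/K\le C_4.$$

By Cauchy–Schwarz, $u_j^\top\Omega u_j\ge1/C_4$. With $U=\sum_ju_ju_j^\top$, the argument of the Welch bound gives

$$\sum_{i,j}\langle u_i,u_j\rangle^2=\|U\|_F^2\ge\frac{(\operatorname{tr}\Omega U)^2}{\|\Omega\|_F^2}\ge\frac{J^2}{C_4^2r}=3J.$$

Thus $\sum_{i<j}\langle u_i,u_j\rangle^2\ge J$. Also,

$$\langle m_i,u_j\rangle^2\ge\tfrac14\langle u_i,u_j\rangle^2-C_4\,e_i^\top\Omega e_i.$$

By (6) and $N'\ge C_2r^2B$, we have $C_4\sum_ie_i^\top\Omega e_i\le1/8$ outside an event of probability $0.01$. In that case,

$$\sum_jg_j^\top Q_jg_j\ge\frac\alpha9\Big(\frac J4-\frac J8\Big)=\frac{\alpha J}{72}.$$

By (7), this has probability at most $0.01$ when $c_1$ is small. The total failure probability is below $1/3$.

The query count is $O(rKB/\alpha+\alpha r^2B+r^3B)$. Substituting $\alpha$ proves the theorem. □

### B.2 Self-guided momentum

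We now use the parameters of Algorithm 2, and write $\mathrm{poly}$ for a quantity at most $C\Lambda^C$. For large $C_0$,

$$r\log(100r\Gamma)\le\Lambda,\qquad48(J+1)\le\Lambda,\qquad160K\Gamma^2\sqrt{r+1}\le\tau_J^2e^\Lambda.\tag{8}$$

Let $Z=[M_0,R_1,\dots,R_N]$, where $M_0$ is the initial momentum. With probability at least $0.97$,

$$\|W^\top Z\|\le\Gamma,\qquad\|\Sigma^{1/2}Z\|^2\le\mathrm{poly}\cdot B,\qquad|\det W^\top M_0|\ge(100r)^{-r}.\tag{9}$$

The first bound is Markov's inequality for the squared Frobenius norm. The second follows from $G\le D$, Markov's inequality and the Chevet–Gordon inequality (Gordon, 1985),

$$\mathbb E\|\Sigma^{1/2}Z\|\le\sqrt{\operatorname{tr}\Sigma}+\sqrt{(N+r)\|\Sigma\|}.$$

For the third, the absolute determinant is a product of $r$ Gram–Schmidt lengths, each of which stochastically dominates $|\mathcal N(0,1)|$.

By induction on (3), at iteration $t$ we have $[M,R_t]=ZO$ for some $O$ with orthonormal columns. On (9), this has two consequences:

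- The function $\Phi(u)=f(x+[M,R_t]u)$ on $\mathbb R^n$, where $n=r+1$, is $\Gamma^2$-smooth.
- A unit directional derivative of $\Phi$, or its average on a segment in that direction, can be measured to accuracy $\tau\le\sqrt B$ with $\mathrm{poly}\cdot B/\tau^2$ queries and failure probability $e^{-\Lambda^2}$.

We identify $p\in\mathbb R^r$ with $(p,0)\in\mathbb R^n$, and write $\|u\|_{Q^{-1}}^2=u^\top Q^{-1}u$.

**Lemma B.2 (SEPARATE).** *Assume (9), $\Phi(0)-\inf\Phi\le K$, $\|p\|=1$ and $\partial_p\Phi(0)\ge\tau$, where $\tau\in[\tau_J,\tau_0]$. Using $\mathrm{poly}\cdot B/\tau^2$ queries, all along $Mp$, one can find $b\in\mathbb R^n$ such that*

$$\|b\|\le1,\qquad\langle b,p\rangle\ge e^{-\Lambda},\qquad|\langle b,\nu\rangle|\le e^{-\Lambda^3}\|\nu\|$$

*for every $\nu$ along which $\Phi$ is invariant. The failure probability is at most $\mathrm{poly}\cdot e^{-\Lambda^2}$.*

*Proof.* *Step 1: find a point with a different slope.* The average of $\partial_p\Phi$ on the segment from $-(4K/\tau)p$ to $0$ is at most $\tau/4$. Halve the segment $k=\lceil2\Lambda\rceil$ times. Each time, measure both averages to accuracy $\tau/(16k)$ and keep the half with the smaller estimate.

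The final segment has average at most $3\tau/8$. By (8), its length is at most $\tau/(8\Gamma^2)$. Its midpoint $y$ therefore satisfies $\partial_p\Phi(y)\le\tau/2$.

Let $h(u)$ be $4\partial_p\Phi(u)/\tau-5/2$, clipped to $[0,1]$, and put

$$\psi(u)=h(u)-h(u+y).$$

Then $|\psi|\le1$, the function $\psi$ is invariant along $\nu$, and $\psi(u)=1$ for $\|u\|\le\tau/(8\Gamma^2)$. Start with $Q=\rho^2I$, where $\rho=\tau/(40\Gamma^2\sqrt n)$. Markov's inequality gives $\mathbb E_{\mathcal N(0,Q)}\psi\ge0.92$.

*Step 2: stretch the Gaussian.* Set $\theta=1/(25n\Lambda^3)$ and perform $\lceil4\Lambda^3/\theta\rceil$ rounds. In each round, define

$$E=\mathbb E_{g\sim\mathcal N(0,I)}\big[\psi(Q^{1/2}g)(gg^\top-I)\big].$$

Compute a symmetric estimate with $\|\hat E-E\|\le\theta/2$. The entries of the integrand are subexponential, so $\mathrm{poly}$ samples of $g$ suffice, with $\psi$ evaluated to accuracy $\theta/(20n)$. Each evaluation takes two measurements of $\partial_p\Phi$ to accuracy $\tau\theta/(160n)$.

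Let $\Pi$ be the spectral projector of $\hat E$ for $[-\theta,\theta]$. Update

$$Q\leftarrow Q^{1/2}(I+\theta\Pi)Q^{1/2}.$$

*Each round stretches along $\nu$.* Let $\tilde\nu=Q^{-1/2}\nu$. The component of $g$ along $\tilde\nu$ is independent of $\psi(Q^{1/2}g)$ and of the other components, so $E\tilde\nu=0$. Hence $\|\hat E\tilde\nu\|\le\theta\|\tilde\nu\|/2$, which gives $\|(I-\Pi)\tilde\nu\|\le\|\tilde\nu\|/2$. The new value of $\|\nu\|_{Q^{-1}}^2$ is

$$\|\tilde\nu\|^2-\frac\theta{1+\theta}\|\Pi\tilde\nu\|^2\le(1-\theta/2)\|\tilde\nu\|^2.$$

After all rounds, $\rho\|\nu\|_{Q^{-1}}\le e^{-\Lambda^3}\|\nu\|$.

*Each round nearly preserves the mean of $\psi$.* Let $m(s)$ be the mean of $\psi(Q^{1/2}g)$ under $g\sim\mathcal N(0,I+s\Pi)$. Put $k'=\operatorname{rank}\Pi$ and $X=\|\Pi g\|^2/(1+s)\sim\chi^2_{k'}$. The first two derivatives in $s$ of the log density are

$$\frac{X-k'}{2(1+s)}\qquad\text{and}\qquad\frac{k'/2-X}{(1+s)^2}.$$

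Thus $|m''(s)|\le2n$ for $s\ge0$, and $|m'(0)|=\frac12|\operatorname{tr}E\Pi|\le\frac34n\theta$. One round lowers the mean by at most $2n\theta^2$. All rounds together lower it by at most $10n\theta\Lambda^3=0.4$.

*Step 3: read off $b$.* At the end, the $[0,1]$-valued function $h$ has means differing by more than $1/2$ under $\mathcal N(0,Q)$ and $\mathcal N(y,Q)$. By Pinsker's inequality, their total variation distance is at most $\|y\|_{Q^{-1}}/2$. So $\|y\|_{Q^{-1}}\ge1$, and hence $\|p\|_{Q^{-1}}\ge\tau/(4K)$. Return

$$b=\rho\,Q^{-1}p/\|p\|_{Q^{-1}}.$$

Since $Q\succeq\rho^2I$, we have $\|b\|\le1$. By (8), $\langle b,p\rangle\ge\rho\tau/(4K)\ge e^{-\Lambda}$. Finally, $|\langle b,\nu\rangle|\le\rho\|\nu\|_{Q^{-1}}$. □

Let $A=W^\top M$ and $a=A^{-1}W^\top R_t$. Define the potential $\Psi=\log|\det A|$. Update (3) replaces $A$ by $A(I+a\hat a^\top)(I+\hat a\hat a^\top)^{-1/2}$, so it changes $\Psi$ by

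$$\log|1+\langle a,\hat a\rangle|-\tfrac12\log(1+\|\hat a\|^2).\tag{10}$$

On (9), $\Psi\le r\log\Gamma$. By (8), it never exceeds its initial value by more than $\Lambda$.

**Lemma B.3.** *Assume that (9) holds, that all measurements and calls to SEPARATE are correct, and that $\Psi$ has not decreased so far.*

*(i) An update in Step 3 at level $j$ increases $\Psi$ by at least $\min\{1,s_j^2\}/8$.*

*(ii) An update in Step 4 increases $\Psi$ by at least $1$, except with probability $60\sqrt r/\Lambda^2$ over the choice of $\hat a$.*

*Proof.* Each descent step decreases $f$ by at least $G/(2\Gamma^2)$. Hence $f(x)-\inf f\le K$ and the cap on descent steps does not bind. After Step 1, $\|\gamma\|\le3\tau_0$.

Each call to SEPARATE has $\langle\gamma,p\rangle\ge\tau_j$, so Lemma B.2 applies. The function $\Phi$ is invariant along $\nu=(-a,1)$, and

$$\|a\|\le\Gamma^r/|\det A|\le e^\Lambda.$$

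Since $p\perp V$, each new $b'$ is at distance at least $e^{-\Lambda}$ from $V$. There are thus at most $r$ calls. The matrix with rows $b'$ has norm at most $\sqrt r$, and the product of its singular values is the product of these distances. Its smallest singular value is therefore at least $(\sqrt re^\Lambda)^{-r}$. Each pair satisfies $|b''-\langle b',a\rangle|\le2e^{\Lambda-\Lambda^3}$, so

$$\|\hat a-\Pi_Va\|\le2\sqrt r\,e^{\Lambda-\Lambda^3}(\sqrt re^\Lambda)^r\le e^{-\Lambda}\le s_0/4.\tag{11}$$

(i) If $\|\hat a\|\ge s_j$, then (11) gives $\langle a,\hat a\rangle\ge\frac34\|\hat a\|^2$. Since $1+\frac34z\ge(1+z)^{3/4}$ for $z\ge0$, the change (10) is at least $\frac14\log(1+s_j^2)\ge\min\{1,s_j^2\}/8$.

(ii) Let $\Pi_j$ project onto $V$ at the end of level $j$, with $\Pi_{-1}=0$. No level produced an update, so $\|\Pi_ja\|\le2s_j$. The stopping rules give $\|(I-\Pi_j)\gamma\|\le3\tau_j$, and hence $\|(\Pi_j-\Pi_{j-1})\gamma\|\le6\tau_j$ for all $j\ge0$.

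Since $\langle\nabla f(x),R_t\rangle=\langle\gamma,a\rangle$, an update in Step 4 implies

$$\tfrac12\le|\langle\gamma,a\rangle|\le\sum_{j=0}^J12\tau_js_j+3\tau_J\|a\|\le\tfrac14+3\tau_J\|a\|.$$

Thus $\|a\|\ge\Lambda^2/12$. A uniform unit vector has $|\langle a,\hat a\rangle|<5$ with probability at most $5\sqrt r/\|a\|$. Otherwise, (10) is at least $\log(4/\sqrt2)>1$. □

**Proof of Theorem 4.3(a).** Imagine that each iteration is first executed with $j^*=J$, and then truncated at the independent level $j^*$. This gives the same law as the algorithm.

Let $\mathcal G$ be the event that (9) holds, all imagined measurements and calls are correct, and every actual repair increases $\Psi$ by at least $1$. There are at most $\mathrm{poly}\cdot(K+B)$ measurements and calls, so the first failure occurs in one of them with probability at most $0.01$. Up to the first failure there are at most $\Lambda+1$ repairs. By Lemma B.3(ii), they contribute at most another $0.01$. Hence $\Pr(\mathcal G)\ge0.95$.

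*Correctness.* Let $X_t$ indicate that the untruncated iteration would update $M$. Give an actual update at level $j$ the credit $\min\{1,s_j^2\}/8$, counting a repair as level $J$. Conditionally on the past and on the untruncated iteration, the expected credit is at least

$$X_t\min_j\frac{4^{-j}\min\{1,s_j^2\}}8=X_t\min_j\frac{\min\{\tau_j^2,\Lambda^{-2}\}}{8G}\ge\frac{X_t}{32G\Lambda^4}.$$

Let $t^\circ$ be the first time the total credit exceeds $\Lambda$, or $N$ if it never does. Then

$$\mathbb E\sum_{t\le t^\circ}X_t\le32G\Lambda^4(\Lambda+1)\le0.01N.$$

On $\mathcal G$, the total credit is at most the increase of $\Psi$, so $t^\circ=N$. Also on $\mathcal G$, Step 4 ensures that $X_t=1$ whenever $|\langle\nabla f(x_t),R_t\rangle|\ge1$. Consequently,

$$\frac1N\sum_t\Pr\big(|\langle\nabla f(x_t),R_t\rangle|\ge1\big)\le0.06.$$

The vector $R_t$ is independent of $x_t$, and $\Pr(|\mathcal N(0,1)|\ge1)>0.3$. So the output has gradient norm above $1$ with probability at most $0.2$.

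*Cost.* There are at most $2K\Gamma^2/G=\mathrm{poly}\cdot K$ descent steps. Each pass of Step 1 costs $\mathrm{poly}\cdot B/G$ queries.

Level $j$ costs $\mathrm{poly}\cdot4^jB/G$ and is reached with probability at most $4^{-j}$. A repair obeys the same cost bound as level $J$. The expected total is

$$\mathrm{poly}\cdot(K+N)\,B/G\le\mathrm{poly}\cdot(K+B+KB/D).$$

Aborting at ten times this bound adds at most $0.1$ to the failure probability. □

## C Lower Bounds

We build a chain of $\Theta(K)$ secret vectors, called keys, inside $r$ dimensions. One large block of coordinates is reused for these keys, and $O(\log K)$ further blocks record progress.

### C.1 The hard function

Split $y\in\mathbb R^r$ into blocks $y_i\in\mathbb R^{n_i}$ for $i=0,\dots,2\ell$. Let $n_i=\lfloor r/(4\ell)\rfloor$ for $i\ge1$, so that $n_0\ge r/2$. Block $i$ has scale $\rho_i=2^{i/3}$.

Fix a smooth nonincreasing function $\vartheta$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For a key $u\in\mathbb R^{n_i}$, write $z=y_i/\rho_i$ and $t=\|z-u\|$. Define three **gates** and a **pull**:

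$$\chi_k=\vartheta(16t-k)\quad(k=1,2,3),\qquad q=\vartheta(\|z\|-4)\,\frac{46-\|z\|^2+2\langle u,z\rangle}{50}.$$

We say that $y$ **touches** $u$ if $t<1/4$. Otherwise all three gates vanish. We have $\chi_1\le\chi_2\le\chi_3$, and $0\le q\le1$ when $\|u\|\le2$.

A level-$i$ gadget is a pair of functions $(U,e)$ of blocks $0,\dots,i$. It has its own key $u$ in block $i$, and is defined by

$$U=(1-\chi_2)U'+\chi_2w_{i-1}+\rho_i\big(\chi_3+(1-\chi_3)e'\big)q+\chi_1U'',\qquad e=\chi_1e''.\tag{12}$$

The ingredients are as follows.

- The pair $(U',e')$ is a level-$(i-1)$ gadget if $i\ge1$. It is $(0,1)$ if $i=0$.
- The pair $(U'',e'')$ is a second level-$(i-1)$ gadget, with its own keys, if $i$ is odd. It is $(0,1)$ if $i$ is even.
- We set $w_{-1}=0$. Then $w_i=w_{i-1}+\rho_i$ for even $i$, and $w_i=2w_{i-1}+\rho_i$ for odd $i$.

Order the keys by listing those of $U'$, then $u$, then those of $U''$. The function $e$ is a product of at most two gates, from blocks $i$ and $i-1$. One of these gates belongs to the gadget's last key.

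The level-$2\ell$ gadget has fewer than $3\cdot2^\ell$ keys, of which $2^\ell$ lie in block $0$. For this gadget, define

$$\varphi(y)=-U(y)+(C_5+1)\sum_i(\|y_i\|-3\rho_i)_+^2,$$

where $C_5$ bounds $\|\nabla_zq\|$ over all $\|u\|\le2$.

**Lemma C.1.** *Suppose all keys have norm at most $2$. Then $\varphi$ is $C_6$-smooth for a universal $C_6$, and $\varphi(0)-\inf\varphi\le C2^\ell$. Every $y$ with $\|\nabla\varphi(y)\|<1/400$ touches the last key.*

*Proof.* Induction gives $0\le U\le w_i\le C2^{i/2}$ at level $i$, which proves the gap bound.

The gates, $q$ and $e'$ have gradients $O(1/\rho_i)$ and Hessians $O(1/\rho_i^2)$, uniformly in the dimensions. Let $g_i$ and $H_i$ be the suprema of $\|\nabla U\|$ and $\|\nabla^2U\|$ at level $i$. Since $(1-\chi_2)+\chi_1\le1$, differentiating (12) gives

$$g_i\le g_{i-1}+C\Big(\frac{w_i}{\rho_i}+1\Big),\qquad H_i\le H_{i-1}+C\Big(\frac{g_{i-1}+1}{\rho_i}+\frac{w_i}{\rho_i^2}\Big).$$

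Thus $g_i=O(2^{i/6})$ and $H_i\le H_{i-1}+O(2^{-i/6})$. The increments are summable, and the quadratic penalty has an $O(1)$-Lipschitz gradient. This proves smoothness.

Suppose $\|y_k\|>4\rho_k$ for some $k$. All gates of block $k$ vanish near $y$. Induction on (12), starting at level $k$, gives $\|\nabla_{y_k}U\|\le C_5$. The penalty then forces $\|\nabla\varphi\|\ge1$.

Now suppose $\|y_k\|\le4\rho_k$ for all $k$. We claim that if $e(y)<1$, there is a unit direction $v$, moving one block $y_k$ toward one of its scaled keys $\rho_ku$, such that

$$\partial_vU\ge1/400,\qquad\partial_ve\ge0.$$

We argue by induction on the level. Let $t$ refer to the gadget's own key.

- If $t\le1/16$, then, as functions of the lower blocks, $U=U''+\text{const}$ and $e=e''$. Apply the claim to $(U'',e'')$.
- If $t>3/16$ and $e'<1$, then $\chi_1=\chi_2=0$. Take $v$ from $(U',e')$. The additional term $\rho_i(1-\chi_3)q\,\partial_ve'$ is nonnegative, and $\partial_ve=0$.
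- Otherwise, $t>1/16$ and $\chi_3+(1-\chi_3)e'=1$. Move $y_i$ toward $\rho_iu$. All gates are nondecreasing along this direction, and both $U$ and $e$ are nondecreasing in each gate. Hence $\partial_ve\ge0$ and $\partial_vU\ge\rho_i\partial_vq=t/25\ge1/400$.

The penalty does not increase along $v$, because keys have norm at most $2$. So $\|\nabla\varphi\|<1/400$ implies $e=1$, and then $y$ touches the last key. □

Number the keys $u_1,u_2,\dots$ in order. Let $U^{[k]}$ be obtained by setting to zero every gate of every key with index at least $k$. It equals $U$ at all points that touch none of these keys.

**Lemma C.2.** *If $u_k$ lies in block $0$, then $U^{[k]}(y)=A_k(y)+\langle u_k,h_k(y)\rangle$. The functions $A_k$ and $h_k$ depend only on earlier keys, and $h_k$ is $C$-Lipschitz.*

*Proof.* At level $0$, $U^{[k]}=q$. At a higher level, suppose first that $u_k$ belongs to $U'$. Then $e'$ and the gates in (12) are zero, so $U^{[k]}=U'^{[k]}$. If instead $u_k$ belongs to $U''$, then $U^{[k]}$ is $\chi_1U''^{[k]}$ plus terms involving only earlier keys.

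Therefore $h_k$ is $\vartheta(\|y_0\|-4)y_0/25$ times at most one gate from each higher block. Its Lipschitz constant is $O(1+\sum_i\rho_i^{-1})=O(1)$. □

### C.2 Proof of the lower bounds in Theorem 4.3(b)

*The instance.* Draw all keys independently, with law $\mathcal N(0,I/n_i)$ in block $i$. Let $W$ be a uniformly random orthonormal $r$-frame in the first $D$ coordinates. Let $\zeta\sim\mathcal N(0,(B/D)I_D)$ be supported on those coordinates. With $\lambda=800C_6$, set

$$f(x)=\frac{\lambda^2}{C_6}\,\varphi(W^\top x/\lambda),\qquad F(x;\zeta)=f(x)+\langle\zeta,x\rangle.$$

Choose the largest $\ell$ for which the gap bound of Lemma C.1 gives $f(0)-\inf f\le K$. Then $2^\ell=\Theta(K)$.

If all keys have norm at most $2$, the instance is admissible. Moreover, $\|\nabla f\|=800\|\nabla\varphi\|$. So a successful output must touch the last key, after applying $x\mapsto W^\top x/\lambda$.

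*The strength of a query.* Let $\bar S$ be the first $D$ coordinates of $S$. Define

$$\mathcal E(S)=\frac{D\,\|W^\top S\|^2}{B\,\|\bar S\|^2},$$

with $\mathcal E(S)=0$ if $\bar S=0$. Always $\mathcal E(S)\le D/B$. For an oblivious sampler, $S$ is independent of $W$, so

$$\mathbb E\,\mathcal E(S)\le r/B.\tag{13}$$

This is the only use of obliviousness.

*A simulated run.* Fix an algorithm with budget $T\le rKB$. Simulate it in $2^\ell$ stages, one for each key of block $0$, in order. In the stage of key $u_k$, answer queries with $U^{[k]}$ in place of $U$.

Condition on the seed, on $W$, and on the keys before $u_k$. By Lemma C.2, each answer in this stage has the form

$$\text{known term}+\langle u_k,b\rangle+\mathcal N(0,B\|\bar S\|^2/D),\qquad\|b\|\le C\|W^\top S\|,$$

where $b$ is determined by the history. Answers in earlier stages do not involve $u_k$ or later keys.

The posterior of $u_k$ is therefore Gaussian, and later keys retain their priors. Its precision matrix starts at $n_0I$. Each query raises the trace by at most $C_7\mathcal E(S)$.

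End the stage after the first query at which the sum of $C_7\mathcal E(S)$ over that stage exceeds $n_0^2$. This rule depends only on the history and on $W$, so it does not alter the posterior. Stop the simulation if all stages end.

*No key is touched early.* Whenever the algorithm chooses a query or its output, the current key and each later key have a Gaussian conditional law in some dimension $n$, with precision trace at most $2n^2$. By the AM–GM inequality, the density is at most $(n/\pi)^{n/2}$.

A ball of radius $1/4$ has volume at most $(\pi e/(8n))^{n/2}$. So a given query endpoint, or the output, touches such a key with probability at most

$$(e/8)^{n/2}\le e^{-n/2}.$$

A key has norm above $2$ with probability at most $e^{-n/2}$ as well. Since $r\ge C\log^2(2rKB)$, each $n_i$ is at least a large multiple of $\log(2rKB)$. A union bound over $O(K)$ keys and $2T+1$ points shows that, with probability at least $0.99$, none of these events occurs.

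On that event, if some stage remains unfinished, the simulated and real runs agree under the same noise. The output then misses the last key, and the algorithm fails.

*Finishing all stages is expensive.* It requires

$$T\ge2^\ell\qquad\text{and}\qquad C_7\sum_{t\le T}\mathcal E(S_t)\ge2^\ell r^2/4.$$

For an oblivious sampler with $T\le c\,rKB$, (13) and Markov's inequality bound the probability of this by $0.01$. For an arbitrary sampler, it is impossible if $T\le c\max\{K,r^2KB/D\}$.

In both cases, with probability at least $0.98$ the instance is admissible and the algorithm fails. Averaging gives a fixed admissible instance on which it fails with probability above $1/3$.

*The term $B$.* Let $w$ be a uniform unit vector in the first $D$ coordinates. Take $f(x)=\phi(\langle w,x\rangle)$, where $\phi'(s)$ is $s-2$ clipped to $[-2,0]$, and use the same noise. This instance is admissible, and success requires $\langle w,\hat x\rangle>0$.

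Let $P_w$ be the law of the run, and let $P_0$ be its law when $f=0$. The chain rule for relative entropy gives

$$\mathbb E_w\,\mathrm{KL}(P_0\|P_w)\le\sum_t\mathbb E_{P_0}\mathbb E_w\frac{2D\langle w,S_t\rangle^2}{B\|\bar S_t\|^2}\le\frac{2T}B,$$

where terms with $\bar S_t=0$ are zero. Under $P_0$, the output is independent of $w$, so $\langle w,\hat x\rangle>0$ has probability at most $1/2$. By Pinsker's inequality, the average success probability is at most $1/2+\sqrt{T/B}$. Hence $T\ge B/36$.

Combining the three bounds for guided samplers completes the proof. □
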